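# Oligopoly Price Competition in Cross-Silo Federated Learning With Fine-Tuning: Bounded Data Pools and the Limit of Revenue Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Organizations that train a model together by federated learning (FL) may later compete in selling it. Huang, Ke, and Liu modeled two such clients by a game of data contribution, pricing, and purchasing. This article asks whether a large federation of competitors learns more than a small one. We assume that accuracy is a regular concave function of effective sample size, that withheld data remain useful for fine-tuning, that customer valuations have a positive log-concave density, and that prices are deterministic. We prove that in every equilibrium, with pure or mixed contributions, the expected amount of pooled data is at most a constant times the largest local dataset. The constant is independent of the number of clients and of their positive privacy costs, however small. For identical clients with linear costs and a power-law learning curve, we then determine asymptotically the largest pool that any voluntary, budget-balanced, non-collusive revenue-sharing rule can sustain, and we prove that proportional sharing attains it. This pool eventually shrinks as clients are added. In the same setting, with many clients and low costs, a server that may also degrade models can bring every pure equilibrium within two datasets of the efficient pool.**

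***Index Terms*—Federated learning, oligopoly, vertical differentiation, revenue sharing, game theory.**

## I. Introduction

Federated learning (FL) lets several clients train one model without exchanging raw data [2]. Its main statistical promise is scale: $N$ clients can learn from $N$ datasets. In cross-silo FL, the clients are organizations such as banks or hospitals. Organizations whose data are useful to one another often serve the same customers, so the promise has to survive business competition.

Huang, Ke, and Liu [1] studied this tension for two clients. Each client contributes part of its data to a global model, fine-tunes that model locally, and prices the resulting service. They reported that competition can improve the global model when privacy costs are low. They also proposed revenue sharing, and the proportional rule tended to give the best model among the four rules they tested. They left the oligopoly case open, as well as an analytical account of what revenue sharing achieves.

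A two-client model cannot show whether FL delivers scale. This leads to the first question.

**Key Question 1:** *Does the amount of pooled data grow without bound as competitors are added and privacy costs fall?*

One might expect so. When accuracies are distinct, every client earns a positive revenue, so any number of clients can afford a sufficiently small privacy cost. We prove that the answer is nevertheless no, which raises a second question.

**Key Question 2:** *How much data can the best non-collusive revenue-sharing rule pool, and which rule is best?*

### A. Solutions and Key Contributions

We analyze the game of [1] with $N$ clients. We specialize its accuracy functions to a learning curve in the effective sample size, and we allow any positive log-concave valuation density on a bounded interval. Prices are pure strategies throughout. Assumptions 1–3 give the details.

- *A Bounded Data Pool:* In every pure or mixed equilibrium, the expected pool is at most a constant number of local datasets, for any $N$ and any positive privacy costs (Theorem 2). The bound is **three** datasets for pure equilibria with uniform valuations, a common fine-tuning efficiency, and a power-law curve of exponent at most one (Theorem 3).
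- *The Limit of Revenue Sharing:* For power-law curves and identical clients with linear costs, we find the largest sustainable pool up to a factor $1+o(1)$. Proportional sharing attains it in an equilibrium (Theorems 4 and 5).
- *Reaching the Efficient Pool:* In that setting, with many clients and low costs, proportional sharing combined with a vanishing degradation of the released models comes within two datasets of the efficient pool (Theorem 6).

Table I compares the regimes. Section II reviews related work, and Section III presents the model. Sections IV and V answer the two key questions, and Section VI concludes. All proofs are in the appendices.

**TABLE I. Pooled datasets for $N$ identical clients with unit privacy cost $\mu$ and excess error of order $m^{-\alpha}$ from $m$ datasets, as $N\to\infty$ and $N\mu\to0$**

| Regime | Order of the pool |
|---|---|
| Efficient | $\min\{N,\mu^{-1/(1+\alpha)}\}$ |
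| Separate monopolies (imperfect fine-tuning) | $\min\{N,(N\mu)^{-1/(1+\alpha)}\}$ |
| Oligopoly | $O(1)$ |
| Oligopoly, best revenue sharing | $\min\{N,(N\mu)^{-1/(1+\alpha)}\}$ |
| Oligopoly, proportional sharing with degradation | $\min\{N,\mu^{-1/(1+\alpha)}\}$ |

## II. Related Work

### A. Cross-Silo FL

Three studies are closest to [1]. The work in [3] treats three organizations, shows that they may refuse FL even when training is free, and proposes model differentiation. The work in [4] treats an incumbent and an entrant. Werner et al. [5] show that full collaboration destroys duopoly revenues while sharing by the weaker firm alone raises them, and they design a defection-free protocol.

Other studies use different markets. These include linear demand [6], [7] and competition on accuracy without prices [8], [9]. Without competition, Karimireddy et al. [10] identify severe free-riding, but their equilibrium pool grows as costs fall. Deliberately degraded models serve as incentives in [10], [11].

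*To our knowledge, earlier work gives neither a bound on the pool that is uniform in the number of competitors and in their costs, nor the best pool attainable by non-collusive revenue sharing.*

### B. Business Competition

Our pricing stage is the classical model of vertical differentiation [12], [13]. The use of log-concavity to obtain price equilibria is due to Caplin and Nalebuff [14]. The finiteness property of [13], [15] bounds the number of firms with positive sales. With zero production costs, it requires valuations bounded away from zero.

*Here valuations extend to zero, and arbitrarily many clients can be profitable. Our bound comes from the incentive to overtake rivals by withholding data.*

## III. Model

### A. A Cross-Silo FL Process

There are $N\ge2$ clients. We measure data in units of the largest local dataset, so client $n$ holds $D_n\in(0,1]$.

*1) Global Iteration:* Client $n$ contributes $x_n\in[0,D_n]$. The *pool* is $X=\sum_nx_n$. Every client receives the global model, whose accuracy is $A(X)$.

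*2) Local Fine-Tuning:* Fine-tuning lets a client recover a fraction $\gamma_n\in[\gamma_{\min},\gamma_{\max}]\subset(0,1]$ of the value of its withheld data. Its final accuracy is
$$q_n=A(X+w_n),\qquad w_n=\gamma_n(D_n-x_n).\tag{1}$$
We call $w_n$ the client's *position*. The case $\gamma_n=1$ describes exact Bayesian updating on i.i.d. data. If $\gamma_n<1$, a client strictly improves its own final model by contributing.

**Assumption 1:** The curve $A:[0,\infty)\to(0,1]$ is concave and continuously differentiable. There is a constant $\kappa\ge1$ with $0<A'(m)\le\kappa A'(m+1)$ for all $m\ge0$.

This covers exponential curves and *power-law curves*
$$A(m)=A_\infty-a(m+b)^{-\alpha},\qquad a,b,\alpha>0.$$

### B. Customer's Decision and Payoff

A unit mass of customers has valuations $\theta\in[0,1]$ with density $h$ and CDF $H$. A customer obtains $\theta q_n-p_n$ by buying from client $n$ at price $p_n$, and zero by not buying.

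**Assumption 2:** The density $h$ is continuous, positive, and log-concave on $[0,1]$.

Examples are the uniform density of [1] and truncated normal or exponential densities. Let $V<\infty$ be the total variation of $\ln h$. We write
$$\bar\theta=\mathbb E\theta,\qquad r=\max_t\,t(1-H(t))\le\bar\theta.$$

### C. Clients' Decisions and Profits

Client $n$'s revenue $R_n$ is its price times its mass of customers. Its profit is $R_n-C_n(x_n)$.

**Assumption 3:** The privacy cost $C_n$ is nondecreasing, with $C_n(0)=0$ and $C_n(x)>0$ for $x>0$.

Assumptions 1–3 hold throughout. We call the clients *identical* if $D_n=1$, $\gamma_n=\gamma$, and $C_n(x)=\mu x$ for all $n$.

### D. Three-Stage Game Formulation

Clients choose contributions in Stage I. They observe all accuracies and choose prices in Stage II, and customers buy in Stage III.

An *equilibrium* consists of a measurable choice of a pure price equilibrium for each accuracy profile, together with a Nash equilibrium of the resulting Stage I game. We call it pure or mixed according to the Stage I strategies.

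## IV. Solving Oligopoly Competition

### A. Stage III: Customer Purchasing in Oligopoly

In Stages II and III, label the clients so that $q_1\ge\dots\ge q_N$. Represent not buying by $q_{N+1}=p_{N+1}=0$. Put $\Delta_k=q_k-q_{k+1}$ and $\Delta_0=\infty$. When $\Delta_k>0$, a customer prefers option $k$ to option $k+1$ exactly when $\theta$ exceeds
$$t_k=(p_k-p_{k+1})/\Delta_k.$$
Let $J$ be the number of clients ranked above the highest tie in accuracy, with $J=N$ if there is no tie.

### B. Stage II: Client Pricing in Oligopoly

**Proposition 1 (Market Partition):** A pure price equilibrium exists. In every such equilibrium, after relabeling tied clients,
$$p_{J+1}=0,\qquad 1=:t_0>t_1>\dots>t_J>0.$$
Client $k\le J$ serves the types in $[t_k,t_{k-1}]$, and all other clients earn zero.

To analyze Stage I, we must compare a client's revenues at different ranks. We need an estimate whose error does not accumulate with the rank.

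**Definition 1 (Residual Demand):** Let $S$ be a finite multiset of reals and let $y\in\mathbb R$. List the elements of $S$ strictly above $y$ as $s_1\ge\dots\ge s_m$, and put $s_{m+1}=y$. Define
$$T(\delta)=\begin{pmatrix}2&3/\delta\\ \delta&2\end{pmatrix},\qquad
\Pi(y;S)=\frac1{[T(s_1-s_2)\cdots T(s_m-s_{m+1})]_{11}}.$$
Set $\Pi=1$ if $m=0$, and $\Pi=0$ if two of $s_1,\dots,s_m$ coincide.

For uniform valuations, $\Pi$ is the market share that the better sellers leave to a free service of accuracy $y$.

**Theorem 1 (Revenues in Stage II):** Let $\rho_n$ be the distance from $q_n$ to $\{q_j:j\ne n\}\cup\{0\}$. In every pure price equilibrium,
$$\tfrac18e^{-5V}\,\Pi(q_n;q_{-n})^2\rho_n\ \le\ R_n\ \le\ e^{5V}\,\Pi(q_n;q_{-n})^2\rho_n.$$

The next lemma collects the properties of $\Pi$ that we use.

**Lemma 1:**

(a) Deleting an element of $S$ never decreases $\Pi(y;S)$.

(b) If $y\ge w$, then $\Pi(y;S)\ge2^{|S\cap(w,y]|}\,\Pi(w;S)$.

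(c) Let $\varphi$ be increasing and concave, with slope varying by a factor of at most $K$ on an interval containing $S$ and $y$. Then $\Pi(y;S)/K\le\Pi(\varphi(y);\varphi(S))\le\Pi(y;S)$.

(d) Let $s_1>\dots>s_{i+1}$ be the largest elements of $S$, with $i\ge2$, and put $M_j=\Pi(s_j;S)^2(s_{j-1}-s_j)$. Then $M_{i+1}\le M_i/12$.

We also need a bound on the total revenue $R=\sum_nR_n$.

**Lemma 2:** In every pure price equilibrium:

(a) $R\le(r+2^{1-k}e^{2V})(q_1-q_k)$ for $2\le k\le N$.

(b) If two clients have accuracy $q$, then $R\le r(q_1-q)$. Equality holds if at most one client has accuracy above $q$.

### C. Stage I: Client Data Contribution in Oligopoly

We now answer Key Question 1.

**Theorem 2 (Bounded Data Pool):** Under Assumptions 1–3, for any number of clients, every pure or mixed equilibrium satisfies
$$\mathbb EX\ \le\ \Gamma:=\frac{232\,\kappa^5e^{10V}}{A(0)}\cdot\frac{\gamma_{\max}}{\gamma_{\min}}.$$
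The same bound holds in every Bayesian equilibrium when the triples $(D_n,\gamma_n,C_n)$ are private and independent across clients.

For uniform valuations and continuous, commonly known costs, a mixed equilibrium always exists (Appendix A). We have not optimized $\Gamma$. For uniform valuations and pure equilibria, as considered in [1], the constant can be made small.

**Theorem 3 (Three Datasets):** Suppose that $h$ is uniform, that $\gamma_n=\gamma$ for all $n$, and that $A$ is a power-law curve with $\alpha\le1$. Then every pure equilibrium has $X\le3$. This remains true if a client who contributes nothing is denied the global model and has accuracy $A(\gamma D_n)$.

As in [1], we compare with a monopoly benchmark. Each client serves its own market of mass $1/N$ and earns $rq_n/N$. For a power-law curve and $0<c\le A'(0)$, define
$$\Phi(c)=\min\big\{N,\ (A')^{-1}(c)\big\}=\min\big\{N,\ (a\alpha/c)^{1/(1+\alpha)}-b\big\}.$$

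**Proposition 2 (Monopoly):** Consider identical clients with $\gamma<1$, a power-law curve, and $N\mu\le(1-\gamma)rA'(0)$. The benchmark has a pure equilibrium, and in every pure equilibrium the pool is within one dataset of $\Phi\big(N\mu/((1-\gamma)r)\big)$.

*Insights:*

- By Jensen's inequality, the best model in an oligopoly has expected accuracy at most $A(\Gamma+1)$. Neither more clients nor cheaper privacy protection can lift this ceiling. In contrast, the monopolists of Proposition 2 pool essentially all $N$ datasets when $\mu$ is small. The low-cost advantage of competition reported in [1] therefore does not extend to large federations under (1).
- By withholding data, a client moves up the ranking. Each rival it passes multiplies $\Pi^2$ by at least four. In a pure equilibrium, a client's contribution is therefore at most a constant times the distance to its nearest rival, and these distances have a bounded sum.
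- In a mixed equilibrium, a client's revenue may come mostly from rare outcomes with few rivals above it. The proof shows that weighting outcomes by residual demand cannot make rivals just below the client much less likely.

## V. Oligopoly With Revenue Sharing

Throughout this section, $A$ is a power-law curve.

### A. General Revenue-Sharing Framework

A *sharing rule* pays client $n$ a transfer $\tau_n(\boldsymbol x)$, where $\sum_n\tau_n(\boldsymbol x)\le0$ for every contribution profile $\boldsymbol x$. Transfers are fixed before prices are chosen, so Stage II is unchanged. An equilibrium is *voluntary* if each client's expected profit, including its transfer, is nonnegative.

This formalizes the no-collusion restriction of [1]. Let $R_n(\boldsymbol x)$ denote the competitive revenues. A rule of [1] with shares $g_n$ corresponds to $\tau_n=g_nR-R_n$. In particular, the *linearly proportional* (LP) rule [1], [16] has $g_n=x_n/X$, with no transfers when $X=0$.

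For identical clients, the *efficient pool* maximizes $\bar\theta A(X)-\mu X$ over $[0,N]$. For small $\mu$, it equals $X^{\rm eff}=\Phi(\mu/\bar\theta)$.

### B. Stage I: Client Data Contribution in Oligopoly With Sharing

**Theorem 4 (Limit of Revenue Sharing):** The following bounds hold uniformly over all sharing rules and all voluntary equilibria, pure or mixed.

(i) If $C_n(x)\ge\mu x$ for all $n$, then $\mathbb EX=O(\mu^{-1/(2+\alpha)})$ as $\mu\to0$. The constant depends only on $A$ and $h$.

(ii) For identical clients, as $N\to\infty$ and $N\mu\to0$ with $A,h,\gamma$ fixed,
$$\mathbb EX\le(1+o(1))\,\Phi\!\left(\frac{N\mu}{\gamma r}\right).$$

(iii) For identical clients, $\mathbb EX=0$ whenever $(N-1)\mu>\gamma(r+e^{2V})A'(0)$.

**Theorem 5 (Optimality of LP):** For identical clients, in the limit of Theorem 4(ii), the LP rule has a voluntary pure equilibrium with
$$X=(1+o(1))\,\Phi\!\left(\frac{N\mu}{\gamma r}\right).$$

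*Insights:* These theorems answer Key Question 2.

- LP is asymptotically the best rule among all sharing rules, including in its leading constant. This gives a theoretical counterpart to Observation 4(ii) of [1].
- Contributions are fully contractible, yet the best rule behaves as if privacy were $N\bar\theta/(\gamma r)$ times more expensive than it is. The market pays for differences in accuracy. Those differences are worth about one client's contribution, but they must finance all $N$ contributions.
- The best pool grows until $N$ is of order $\mu^{-1/(2+\alpha)}$ and then declines. Its peak matches Theorem 4(i). For $\alpha=1/2$, no federation pools more than order $\mu^{-2/5}$, whereas the efficient pool of a large federation has order $\mu^{-2/3}$.

### C. Sharing With Model Degradation

The limit above arises because everyone receives the full global model. Now suppose that the server can degrade a client's model, in the spirit of [3], [10], [11]. Specifically, it can set the client's final accuracy anywhere between the stand-alone value $A(\gamma)$ and the value in (1).

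Designate one of the identical clients as client 1 and give it the full model. Give every other client the final accuracy
$$q^\circ=\max\big\{A(\gamma),\ q_1-\bar\theta XA'(X)/r\big\},\tag{2}$$
and share revenue by LP. This rule uses neither $\mu$ nor $N$.

**Theorem 6 (Reaching the Efficient Pool):** Rule (2) is feasible. There are $N_0$ and $\mu_0>0$, depending only on $A,h,\gamma$, such that for $N\ge N_0$ identical clients and $\mu\le\mu_0$, a pure equilibrium exists. Every pure equilibrium is voluntary and satisfies
$$X^{\rm eff}-2\le X\le X^{\rm eff}.$$
Every client has accuracy $A_\infty-O(X^{-\alpha})$, and every customer pays $O(X^{-\alpha})$.

The gap in (2) raises just enough revenue to pay each unit of data its marginal value $\bar\theta A'(X)$.

## VI. Conclusion

This article studied whether FL delivers scale among price competitors. In our model, the equilibrium pool stays bounded however many clients join and however low their privacy costs are. For identical clients and power-law curves, proportional sharing is asymptotically the best remedy based on transfers alone. Combining it with model degradation essentially restores the efficient pool.

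The results rely on customers agreeing on the ranking of services and on the effective-sample-size form (1). Brand preferences, non-i.i.d. data, and training noise are not covered and remain for future work.

## Appendix A: Proofs for Stage II

### Proof of Proposition 1

*Existence.* Fix the prices of clients $J+1,\dots,N$ at zero. None of them can sell at a positive price, because an equal or better service is free.

The remaining clients have distinct accuracies, so their revenues are continuous in prices on $[0,1]^J$. The set of pairs $(\theta,p_k)$ for which type $\theta$ weakly prefers client $k$ is convex. Marginals of log-concave functions are log-concave [17], so demand is log-concave in $p_k$ and revenue is quasi-concave. A game with compact interval strategy sets and continuous, own-quasi-concave payoffs has a pure equilibrium [18].

*Structure.* Tied clients earn zero. Otherwise, a mass $d>0$ buys their common accuracy at a price $p>0$. One of the tied clients earns at most $pd/2$ and could earn almost $pd$ by undercutting.

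Next, suppose that all rivals at least as accurate as client $k$ charge at least some $p\in(0,1]$. Let $g$ be the gap from $q_k$ to the next strictly lower option. At a small price $\varepsilon$, client $k$ wins all types in $(\varepsilon/g,\,p-\varepsilon)$. Its equilibrium revenue is therefore positive.

By induction, clients $1,\dots,J$ have positive prices and sales. If $J<N$, some member of the highest tie must charge zero, since its members earn nothing. This option weakly dominates all later ones. Customer payoffs are affine in $\theta$, which gives the stated partition. ∎

### Proof of Theorem 1

For $n>J$, either $\rho_n=0$ or $\Pi=0$, and also $R_n=0$. For $k\le J$, put $c_k=1/\Delta_k$ and $c_0=0$. Client $k$'s first-order condition is
$$H(t_{k-1})-H(t_k)=p_k\big(h(t_{k-1})c_{k-1}+h(t_k)c_k\big).\tag{3}$$
The left side equals $h(\xi_k)(t_{k-1}-t_k)$ for some $\xi_k\in[t_k,t_{k-1}]$. Set $\lambda_k=h(t_{k-1})/h(\xi_k)$ and $\eta_k=h(t_k)/h(\xi_k)$. The market intervals do not overlap, so
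$$\sum_{k\le J}\big(|\ln\lambda_k|+|\ln\eta_k|\big)\le V.\tag{4}$$

By (3), we may define
$$u_k:=t_k+\eta_kc_kp_k=t_{k-1}-\lambda_kc_{k-1}p_k.$$
Then $u_k>0$ and $u_1=1$. Using $p_k=p_{k+1}+\Delta_kt_k$, we obtain, for $k<J$,
$$\begin{pmatrix}u_k\\p_k\end{pmatrix}=
\begin{pmatrix}1+\eta_k&(\lambda_{k+1}+\eta_k+\lambda_{k+1}\eta_k)/\Delta_k\\ \Delta_k&1+\lambda_{k+1}\end{pmatrix}
\begin{pmatrix}u_{k+1}\\p_{k+1}\end{pmatrix}.$$
Each entry is within a factor $\exp(|\ln\lambda_{k+1}|+|\ln\eta_k|)$ of the corresponding entry of $T(\Delta_k)$. Let $B=T(\Delta_1)\cdots T(\Delta_{k-1})$ and $\Pi_k=1/B_{11}$. Since all entries are nonnegative, (4) gives
$$e^{-V}\le B_{11}u_k+B_{12}p_k\le e^V.$$

The second column of $T(\delta)$ lies between $3/(2\delta)$ and $2/\delta$ times its first column. Hence
$$\tfrac32c_{k-1}\le B_{12}/B_{11}\le2c_{k-1}.\tag{5}$$
Also, $0\le t_k\le c_kp_k$ implies $e^{-V}c_kp_k\le u_k\le2e^Vc_kp_k$. Combining these bounds yields
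$$\tfrac12e^{-2V}\Pi_k\le(c_{k-1}+c_k)\,p_k\le e^{2V}\Pi_k.\tag{6}$$

The density takes the value one somewhere, so $e^{-V}\le h\le e^V$. By (3), $R_k$ is within a factor $e^V$ of $(c_{k-1}+c_k)p_k^2$. The theorem follows from (6) and $\rho_k/2\le1/(c_{k-1}+c_k)\le\rho_k$. ∎

### Proof of Lemma 1

(a) Elements at or below $y$ play no role. We show that deleting an element above $y$ at least doubles $\Pi$, and we may assume $\Pi>0$. Deleting $s_1$ removes the first factor, and $[T(\delta)B]_{11}\ge2B_{11}$ for nonnegative $B$. Deleting another element merges two gaps, and entrywise
$$T(\delta)T(\delta')=\begin{pmatrix}4+3\delta'/\delta&6/\delta+6/\delta'\\2(\delta+\delta')&4+3\delta/\delta'\end{pmatrix}\ge2T(\delta+\delta').$$

(b) Delete the elements in $(w,y]$, gaining a factor of two each time. Then move $w$ up to $y$. This only decreases the first column of the last factor, if there is one.

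(c) The map $\varphi$ multiplies the gaps $\delta_1,\dots,\delta_m$ by slopes $f_1\le\dots\le f_m\le Kf_1$. Since $T(f\delta)=\operatorname{diag}(1,f)\,T(\delta)\operatorname{diag}(1,1/f)$, the new $(1,1)$ entry is that of
$$T(\delta_1)\operatorname{diag}(1,f_2/f_1)\,T(\delta_2)\cdots\operatorname{diag}(1,f_m/f_{m-1})\,T(\delta_m).$$
It lies between $1$ and $f_m/f_1$ times the old entry.

(d) Let $z=(s_i-s_{i+1})/(s_{i-1}-s_i)$. By (5), appending the factor $T(s_i-s_{i+1})$ multiplies the $(1,1)$ entry by at least $2+3z/2$. Finally, $(2+3z/2)^2\ge12z$. ∎

### Proof of Lemma 2

By Proposition 1, $p_k=\sum_{i=k}^J\Delta_it_i$ for $k\le J$. Therefore
$$R=\sum_{i=1}^J\Delta_it_i(1-H(t_i))\le r(q_1-q_{J+1}).$$
This proves (a) for $k>J$ and the inequality in (b). For equality, note that a single leader facing a free service of accuracy $q$ earns exactly $r(q_1-q)$ at its best price.

For $k\le J$, the terms with $i<k$ sum to at most $r(q_1-q_k)$. The remaining terms sum to at most $p_k$. By (6), $p_k\le e^{2V}\Pi_k\Delta_{k-1}\le e^{2V}2^{1-k}(q_1-q_k)$. ∎

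### Existence in Stage I for Uniform Valuations

For uniform $h$, equations (3) form a strictly diagonally dominant linear system, so revenues are determined by $\boldsymbol q$.

They are also continuous in $\boldsymbol q$. Along a sequence converging to $\boldsymbol q$, the top $J$ clients of $\boldsymbol q$ eventually solve this system with boundary value $p_{J+1}$. That price is zero or, by (6), at most the vanishing gap $\Delta_{J+1}$. The other clients together earn at most $p_{J+1}$.

With continuous costs, Stage I is thus a continuous game on compact intervals. Such a game has a mixed equilibrium [18].

## Appendix B: Proofs for Stage I

### Proof of Theorem 2

Fix client $n$. Let $S$ be the multiset of its rivals' positions, and let $X_{-n}=X-x_n$. On $[0,1]$, the slope of $w\mapsto A(X+w)$ varies by a factor of at most $\kappa$. It also lies between $\kappa^{-2}A'(X_{-n})$ and $A'(X_{-n})$. Since accuracies lie in $[A(0),1]$,
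$$A(0)\operatorname{dist}(q_n,q_{-n})\le\rho_n\le\operatorname{dist}(q_n,q_{-n}).$$
Theorem 1 and Lemma 1(c) now give, at every contribution profile,
$$\beta_1F(w_n)\le R_n\le\beta_2F(w_n),\qquad F(y):=A'(X_{-n})\,\Pi(y;S)^2\operatorname{dist}(y,S),\tag{7}$$
where $\beta_1=e^{-5V}A(0)/(8\kappa^4)$ and $\beta_2=e^{5V}$.

Almost every action that client $n$ plays is a best response. Fix such an action $x>0$, with position $w$, and put $\ell=\gamma_nx$. In the Bayesian case, also fix the client's type. In Steps 1 and 2, expectations are over the rivals. Define
$$Z=A'(X_{-n})\,\Pi(w;S)^2.$$
Contributing nothing yields a nonnegative profit, so the action $x$ earns an expected revenue of at least $C_n(x)>0$. Hence $\mathbb EZ>0$.

*Step 1: A random withdrawal.* The client can reach any position in $[w,w+\ell]$ at no greater cost. The distinct points of $S$ inside this interval cut it into pieces of lengths $\ell_0,\ell_1,\dots$, counted from the bottom.

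Inside piece $i$, Lemma 1(b) gives $\Pi(y;S)^2\ge4^i\,\Pi(w;S)^2$. The integral of $\operatorname{dist}(y,S)$ over that piece is at least $\ell_i^2/4$. By Cauchy–Schwarz, $\ell^2\le\frac43\sum_i4^i\ell_i^2$. Thus, for every realization of the rivals' actions,
$$\frac1\ell\int_w^{w+\ell}F(y)\,dy\ge\frac3{16}\,\ell Z.$$
A uniformly random position in this interval is not a profitable deviation. By (7),
$$\ell\,\mathbb EZ\le\frac{16\beta_2}{3\beta_1}\,\mathbb E\big[Z\operatorname{dist}(w,S)\big].\tag{8}$$

*Step 2: Rivals just below the client.* Fix $t>0$. Let $I=[w-t,w]$ and $\pi_j=\Pr(w_j\in I)$. Hold every client except rival $j$ fixed, and write $\mathbb E_j$ for the expectation over rival $j$.

If $w_j\in I$, then rival $j$ does not enter $\Pi(w;S)$. By Lemma 1(a), $\Pi(w;S)$ is then at least as large as under any other action of $j$. Rival $j$ can change $A'(X_{-n})$ by a factor of at most $\kappa$. Hence $Z\ge\mathbb E_jZ/\kappa$ whenever $w_j\in I$, and so
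$$\mathbb E_j\big[Z\mathbf 1_{w_j\notin I}\big]\le(1-\pi_j/\kappa)\,\mathbb E_jZ.$$
By independence, we can apply this inequality to one rival after another:
$$\mathbb E\big[Z\mathbf 1_{\operatorname{dist}(w,S)>t}\big]\le\mathbb E\Big[Z\prod_{j\ne n}\mathbf 1_{w_j\notin I}\Big]\le\mathbb EZ\prod_{j\ne n}(1-\pi_j/\kappa).$$

Let $\nu$ be the sum of the laws of all $N$ positions. The last product is at most $e^{1-\nu(I)/\kappa}$. Since $\operatorname{dist}(w,S)\le\gamma_{\max}$, integrating over $t$ and using (8) gives
$$\gamma_nx\le\frac{16e\beta_2}{3\beta_1}\int_{w-\gamma_{\max}}^we^{-\nu([v,w])/\kappa}\,dv.\tag{9}$$
This holds trivially for $x=0$ as well.

*Step 3: Summing over clients.* For every $v$ and every $s\ge0$, the set $\{w\ge v:\nu([v,w])\le s\}$ has $\nu$-measure at most $s$. Therefore
$$\int_{w\ge v}e^{-\nu([v,w])/\kappa}\,\nu(dw)\le\int_0^\infty\frac s\kappa\,e^{-s/\kappa}\,ds=\kappa.$$
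Take expectations in (9), sum over $n$, and exchange the integrals. The variable $v$ lies in $[-\gamma_{\max},\gamma_{\max}]$, so
$$\gamma_{\min}\,\mathbb EX\le\frac{16e\beta_2}{3\beta_1}\cdot2\kappa\gamma_{\max}=\frac{256e}{3}\cdot\frac{\kappa^5e^{10V}}{A(0)}\,\gamma_{\max}.$$
Since $256e/3<232$, the theorem follows. ∎

### Proof of Theorem 3

Suppose that $X>3$. After any unilateral deviation the pool exceeds two, so excluded clients rank below all clients who receive the global model. List only the latter, with $w_1\ge w_2\ge\cdots$, and put $w_0=w_{-1}=w_{-2}=\gamma$. We claim that
$$\gamma x_k\le w_{k-3}-w_k\quad\text{for all }k.\tag{10}$$
Summing (10) gives $\gamma X\le3\gamma$, which is a contradiction.

The claim is immediate if $k\le3$ or $x_k=0$. Otherwise, client $k$ has positive revenue, so $w_1>\dots>w_k$. Define $M_j$ from these positions as in Lemma 1(d). Theorem 1 with $V=0$ and Lemma 1(c), (d) give
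$$R_k\le A'(X)M_k\le A'(X)M_{k-2}/144.$$

If (10) fails, then $\gamma D_k>w_{k-3}$. Client $k$ can then move to the midpoint of $[w_{k-2},w_{k-3}]$ with a smaller but still positive contribution. The new pool satisfies $2<X'<X$. Since $\alpha\le1$,
$$A'(X'+1)>(2/3)^2A'(X'),\qquad A'(X'+1)>(3/4)^2A'(X).$$
By Theorem 1 and Lemma 1(b), (c), the new revenue strictly exceeds
$$\frac18\Big(\frac23\Big)^4\Big(\frac34\Big)^2A'(X)\,\frac{M_{k-2}}2=\frac{A'(X)M_{k-2}}{144}.$$
The deviation is profitable, which proves (10). ∎

### Proof of Proposition 2

Profits are continuous and concave in the client's own contribution, so a pure equilibrium exists. Client $n$'s marginal profit is $(1-\gamma)rA'(X+w_n)/N-\mu$. Let $m^*$ solve $(1-\gamma)rA'(m^*)=N\mu$.

If some $x_n>0$, then $X\le X+w_n\le m^*$. If some $x_n<1$, then $X+1\ge X+w_n\ge m^*$. Hence $X$ is within one of $\min\{N,m^*\}$. ∎

## Appendix C: Proofs for Revenue Sharing

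### Proof of Theorem 4

Write $\bar X=\mathbb EX$. Summing the clients' nonnegative expected profits gives $\mu\bar X\le\mathbb ER$.

The contributions are independent and lie in $[0,1]$. Chernoff's inequality gives $\Pr(X\le\bar X-\bar X^{3/4})\le e^{-\sqrt{\bar X}/2}$. Both $A'(m)$ and $mA'(m)$ are bounded, eventually decreasing, and asymptotic to multiples of powers of $m$. Hence, uniformly as $\bar X\to\infty$,
$$\mathbb EA'(X)\le(1+o(1))A'(\bar X),\qquad\mathbb E[XA'(X)]\le(1+o(1))\bar XA'(\bar X).\tag{11}$$

(i) Any two accuracies differ by at most $A'(X)$. Lemma 2(a) with $k=2$ gives $\mu\bar X\le(r+e^{2V})\,\mathbb EA'(X)$. By (11), $\bar X=O(\mu^{-1/(2+\alpha)})$.

(ii), (iii) For identical clients, the $k$th most accurate client makes the $k$th smallest contribution, which is at most $X/(N-k+1)$. Thus $q_1-q_k\le\gamma XA'(X)/(N-k+1)$, and Lemma 2(a) gives
$$\mu\bar X\le\frac{\gamma(r+2^{1-k}e^{2V})}{N-k+1}\,\mathbb E[XA'(X)].$$
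Taking $k=2$ and using $A'(X)\le A'(0)$ proves (iii).

For (ii), the claimed bound tends to infinity, so we need only consider sequences with $\bar X\to\infty$. Taking $k=\lceil\sqrt N\rceil$ and using (11) gives $A'(\bar X)\ge(1-o(1))N\mu/(\gamma r)$. Together with $\bar X\le N$, this proves (ii). ∎

### Proof of Theorem 5

We construct an equilibrium in which $N-1$ *followers* contribute $s$ and one *leader* contributes $z<s$. Define
$$\psi(\xi,v)=\frac{\gamma rA'(\xi+\gamma(1-v))}{\xi},\qquad P(z,s,\xi)=\int_z^s\psi(\xi,v)\,dv.$$
By Lemma 2(b), LP pays $P(z,s,X)$ per unit of data at such a profile.

The function $\psi$ is a constant multiple of $\xi^{-1}(\xi+b+\gamma(1-v))^{-1-\alpha}$. Therefore
$$\frac\psi\xi\le-\psi_\xi\le(2+\alpha)\frac\psi\xi,\qquad0\le\psi_{\xi\xi}\le(2+\alpha)(3+\alpha)\frac\psi{\xi^2},\tag{12}$$
and the same bounds hold for $P$.

Fix a constant $L>(2+\alpha)(3+\alpha)$ so large that
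$$|\psi_\xi(\xi,v)|\le2|\psi_\xi(\xi',v')|\tag{13}$$
whenever $\xi,\xi'\ge L/2$, $|\xi-\xi'|\le1$, and $v,v'\in[0,1]$. We take $N$ large and $s\in[L/N,1]$. Every pool considered below is then at least $(N-2)s\ge L/2$.

*Step 1: The leader.* A contribution of $s$ or more makes total revenue zero, since the followers then tie at the top. For $z\in[0,s]$, the leader's profit is
$$f(z)=z(s-z)Q(z)-\mu z,\qquad Q(z)=\int_0^1\psi\big((N-1)s+z,\ z+u(s-z)\big)\,du.$$
In the integrand, both bases of the negative powers are affine in $z$, have slopes in $[0,1]$, and are at least $(N-1)s$. Hence $Q'\le0$, $|Q'|=O(Q/(Ns))$, and $|Q''|=O(Q/(Ns)^2)$.

It follows that $f''=-(2+O(1/N))Q<0$ and $f'(s/2)<0$. The leader therefore has a unique best response $z(s)<s/2$, which is continuous in $s$.

*Step 2: Choosing $s$.* Evaluate $P$ and $P_\xi$ at $z=z(s)$ and $X=(N-1)s+z$. Define
$$m=P-\mu,\qquad G(s)=m+sP_\xi.$$
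At $s=L/N$, we have $P\ge\gamma rA'(L+1)/(2N)$. By (12), $G\ge P/2-\mu$ for large $N$. Thus $G(L/N)>0$ once $N\mu$ is small.

If $G(1)\ge0$, choose $s=1$. Otherwise, choose a zero of $G$ in $(L/N,1)$. In both cases,
$$m\ge s|P_\xi(z,s,X)|>0.\tag{14}$$
The leader earns $zm$ and each follower earns $sm$, so all profits are nonnegative.

*Step 3: A follower deviates to $x\ge z$.* At least two other followers remain tied. By Lemma 2(b), the deviator earns at most
$$g(x)=x\big[P(z,s,X-s+x)-\mu\big].$$
By (12) and the choice of $L$, we have $g''=2P_\xi+xP_{\xi\xi}<0$ on $[0,1]$. Since $g'(s)=G(s)$, our choice of $s$ maximizes $g$. Hence $g(x)\le g(s)=sm$.

*Step 4: A follower deviates to $x<z$.* It becomes the most accurate client, and the pool becomes $X'=X-s+x$. Let $X''=(N-1)s+x=X'+(s-z)$. By Lemma 2(b), its profit is at most
$$x\big[P(x,s,X')-\mu\big]=f(x)+x\big[P(x,s,X')-P(x,s,X'')\big].$$
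For $\xi\in[X',X'']\subset[X-1,X]$, inequalities (13) and (14) give
$$|P_\xi(x,s,\xi)|\le2\,\frac{s-x}{s-z}\cdot\frac ms.$$
Since $f(x)\le f(z)=zm$, the profit is at most
$$zm+\frac{2x(s-x)m}s\le\frac{sm}2+\frac{sm}2=sm.$$
The profile is therefore an equilibrium.

*Step 5: The pool.* If $s=1$, then $X\ge N-1$. Otherwise $G(s)=0$, and (12) gives $m/P=O(1/N)$.

If $z>0$, the condition $f'(z)=0$ gives $m\ge zQ(z)=zP/(s-z)$. Thus $z/s=O(1/N)$, and this also holds when $z=0$. For some $\zeta\in[0,1]$, we obtain
$$\mu=(1+O(1/N))\,P=(1+O(1/N))\,\frac{\gamma rA'(X+\zeta)}N.$$
In both cases, $X\ge(1-o(1))\Phi(N\mu/(\gamma r))$. Theorem 4(ii) gives the matching upper bound. ∎

### Proof of Theorem 6

*Feasibility.* By concavity,
$$q_1\le A(X+\gamma)\le A(\max\{X,\gamma\})+XA'(X).$$
Since $\bar\theta\ge r$, we have $A(\gamma)\le q^\circ\le A(\max\{X,\gamma\})$. The last quantity is at most every client's accuracy in (1).

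*Profits.* Let $N\ge3$. By Lemma 2(b), total revenue is $r(q_1-q^\circ)$. For $X>0$, client $n$'s profit is therefore
$$x_n\Big[\min\Big\{\bar\theta A'(X),\ \frac{r(q_1-A(\gamma))}X\Big\}-\mu\Big].\tag{15}$$
A zero contribution earns zero, so every equilibrium is voluntary.

Choose $X_0\ge2$ such that, for all $\xi\ge X_0$,
$$\bar\theta\xi A'(\xi)\le r(A(\xi)-A(\gamma)),\qquad A'(\xi)+A''(\xi)\ge A'(\xi+2),\qquad2A''(\xi)+A'''(\xi)<0.$$
For $X\ge X_0$, the profit (15) equals $x_n(\bar\theta A'(X)-\mu)$ and is concave in $x_n$.

*Existence.* At a common contribution $s$, the marginal profit is $\bar\theta(A'(Ns)+sA''(Ns))-\mu$. For small $\mu$, it is positive at $s=(X_0+1)/N$. It is therefore nonnegative at $s=1$ or vanishes at an intermediate value. At that profile, every unilateral deviation keeps $X\ge X_0$, so concavity makes it an equilibrium.

*No small equilibrium.* Suppose that $X\le X_0+1$. Some client $n\ne1$ contributes at most $(X_0+1)/(N-1)$ and earns $O(1/N)$. By contributing one unit, it makes $q_1\ge A(1+\gamma)$ and earns at least
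$$\min\Big\{\bar\theta A'(X_0+2),\ \frac{r(A(1+\gamma)-A(\gamma))}{X_0+2}\Big\}-\mu.$$
This deviation is profitable for large $N$ and small $\mu$.

*The pool.* Every pure equilibrium thus has $X>X_0+1$. A contributor's first-order condition gives $\bar\theta A'(X)\ge\mu$, so $X\le X^{\rm eff}$. If $X=N$, equality holds. Otherwise, some client has $x_n<1$, and
$$\mu\ge\bar\theta\big(A'(X)+x_nA''(X)\big)\ge\bar\theta A'(X+2).$$
Hence $X\ge X^{\rm eff}-2$.

Finally, $q_1\ge A(X)$, and no customer pays more than $q_1-q^\circ=\bar\theta XA'(X)/r=O(X^{-\alpha})$. This gives the claims on accuracies and prices. ∎
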